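# Exact basins of attraction for conic mean-shifting

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conic Scan-and-Cover algorithm estimates a topic by repeatedly moving a cone to the mean of the documents inside it. We ask where this iteration converges. For symmetric Dirichlet proportions on an equilateral topic simplex, we show that it can be trapped at a blend of topics, and that any convex tapering of the cone removes every trap. The tapered iteration converges geometrically to the topic nearest to its starting direction, for every number of topics, every Dirichlet parameter and every aperture. The limits and basins are unchanged by isotropic Gaussian noise of any size, under a condition on the distribution of noise levels when the Dirichlet parameter is below one. The proof rests on a total positivity property of averages over permutations.

## 1 Introduction

Geometric methods for topic modeling treat documents as points scattered in a simplex whose vertices are the topics. The Conic Scan-and-Cover (CoSAC) algorithm of Yurochkin, Guha & Nguyen (2017) searches for these vertices with a cone attached to the center of the data. Since one document is a noisy guide, its practical version relies on *mean-shifting*: the axis of the cone is replaced by the mean of the documents in the cone, until it stops moving. The consistency theorem for CoSAC concerns the noiseless scan and does not cover this step.

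Where does mean-shifting converge? A wide cone sees several topics at once and could settle between them. A narrow cone could stop near a face of the simplex, where a sparse Dirichlet density is unbounded. Either outcome would be counted as a topic.

We find that the answer depends on how the documents in the cone are weighted. Suppose the weight falls linearly in the cosine, reaching zero at the boundary of the cone. Then the $K$ topic directions are the only attractors, and their basins are exactly their Voronoi cells, whatever the aperture. The original flat cone can have false attractors. We determine when this happens for three topics, and we show for every $K$ that enough noise removes them.

Section 2 sets up the problem and reviews earlier work. Sections 3 and 4 treat tapered cones without and with noise, Section 5 treats flat cones, and Section 6 discusses what remains open. Proofs are in the Appendix.

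## 2 Mean-shifting on the topic simplex

**Background and related work.** Let $K\ge3$, $\alpha>0$ and $\theta\sim\mathrm{Dir}_K(\alpha,\dots,\alpha)$. Up to a similarity, a centered noiseless document on an equilateral simplex is
$$x=\theta-\mathbf 1/K\in H:=\{y\in\mathbb R^K:\textstyle\sum_i y_i=0\}.$$
Whitening makes any nondegenerate topic simplex equilateral (Yurochkin et al., 2019), so without noise the shape is no restriction. The topic direction $b_k$ is the unit vector along $e_k-\mathbf 1/K$. For a nonempty proper set $S$ of topics, $b_S$ is the unit vector along $\sum_{k\in S}b_k$.

We observe $X=x+\sigma Z$ in a $D$-dimensional Euclidean space containing $H$. Here $Z$ is standard Gaussian and $\theta,\sigma,Z$ are independent. The *noiseless case* is $\sigma=0$, $D=K-1$. We split a vector as $v=v_H+v_\perp$ and write $v_1,\dots,v_K$ for the coordinates of $v_H$.

Conic mean-shifting is a form of directional mean shift. For that algorithm, Zhang & Chen (2021a,b) prove ascent, local linear convergence at small bandwidths, and convergence to some mode from almost every start. These general results do not locate the modes or their basins. Smoothing can in fact create modes, even for Gaussians centered at the vertices of a regular simplex (Carreira-Perpiñán & Williams, 2003; Edelsbrunner et al., 2013).

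Global results are known for objectives with more structure. They include the third moment of a simplex (Anderson et al., 2013), orthogonal tensors (Anandkumar et al., 2014), and suitable sums of univariate functions of orthogonal coordinates (Belkin et al., 2018). A cone objective has no such decomposition in general, because it involves the norm of the whole document. For Dirichlet data, Yurochkin et al. (2019) analyze a global $k$-means optimum under an assumption on its Hessian. With noise, their error bound has a term that does not vanish as the sample grows.

**The tapered cone approach.** For a weight function $\psi$ and a unit vector $v$, define the population update
$$m(v)=\mathbb E\big[X\,\psi(\cos(v,X))\big],\qquad T(v)=m(v)/\|m(v)\|.$$
CoSAC uses the *flat cone* $\psi(t)=\mathbb 1\{t>1-\omega\}$. We call $\psi:[-1,1]\to[0,\infty)$ a *taper* if it is nondecreasing, convex, Lipschitz and not affine. The main example sums the flat cones of all smaller apertures:
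$$\psi(t)=\int_0^\omega \mathbb 1\{t>1-\omega'\}\,d\omega'=(t-1+\omega)_+,\qquad 0<\omega<2 .$$
The von Mises–Fisher weight $e^{\kappa t}$, $\kappa>0$, is another taper. If $f'=\psi$, then $m$ is the gradient of the convex function $J(v)=\mathbb E\,\|X\|f(\langle v,X\rangle/\|X\|)$.

When $v_H\neq0$, let $S(v)=\operatorname{argmax}_k v_k$ be the set of nearest topics. The *margin* of $v$ is $\max_k v_k-\max_{k\notin S(v)}v_k$.

**Definition 1.** The map $T$ has *Voronoi basins* if there is $C<\infty$ with the following property. For all $\gamma,\delta\in(0,1/2]$ and every unit $v$ of margin at least $\gamma$, we have $S(Tv)=S(v)$ and
$$\|T^nv-b_{S(v)}\|\le\delta\qquad\text{for all } n\ge C\log\frac1{\gamma\delta}.$$

This describes every trajectory with $v_H\ne0$. Directions orthogonal to $H$ are fixed by symmetry. Outside a finite union of hyperplanes, the limit is the single nearest topic.

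## 3 Geometric analysis of the iteration

### 3.1 Sharpening and its preservation

Let $\mathcal C=\{y\in H:y_1\ge\dots\ge y_K\}$ and $P_s(y)=y_1+\dots+y_s$. For $1\le s<t\le K-1$ put
$$[\xi,y]_{st}=P_s(\xi)P_t(y)-P_t(\xi)P_s(y).$$
We say that $\xi\in H$ *sharpens* $y\in\mathcal C$ if all these brackets are nonnegative. For $y\ne0$ this means that $P_s(\xi)/P_s(y)$ is nonincreasing in $s$, so a step along $\xi$ favors the leading topics. Adding a multiple of $y$ to $\xi$ changes no bracket.

A permutation-invariant function $h$ is *sharpening* if $\nabla h(y)$ sharpens $y$ for almost every $y\in\mathcal C$ in its domain. We measure strictness against the cubic $G(y)=\frac13\sum_iy_i^3$, whose gradient in $H$ has coordinates $y_i^2-\|y\|^2/K$.

Our main tool is the following inequality.

**Proposition 1.** Let $v,y\in\mathcal C$ and let $\xi$ sharpen $y$. Let $f$ be $C^1$ with convex derivative on an interval containing all $\langle v,\pi y\rangle$, where $\pi$ ranges over coordinate permutations. Then
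$$\sum_\pi f(\langle v,\pi y\rangle)\,[\pi\xi,\pi y]_{st}\ge0\qquad\text{for all } s<t .$$

This is an analogue, for $2\times2$ minors, of the reflection argument by which convolution preserves Schur-concavity (Marshall & Olkin, 1974). The case $K=3$ is a known inequality for functions with convex derivative (see Brady, 2011). The general case needs an additional inequality on four coordinates. It implies that sharpening survives smoothing. Write $\hat y=y/\|y\|$.

**Proposition 2.** Let $h\in W^{1,1}(H)$ be sharpening and supported in $\{\|y\|\le\rho_0\}$. Let $F(\rho,t)$ and $\partial_tF(\rho,t)$ be continuous on $[0,\rho_0]\times[-1,1]$, with $\partial_tF$ convex in $t$. Then
$$Q(v)=\int_H F(\|y\|,\langle v,\hat y\rangle)\,h(y)\,dy$$
is sharpening on the unit ball of $H$.

For $\alpha<1$ the Dirichlet density is not sharpening. However, cones do not see the length of a document vector, so we are free to rescale it. Define
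$$Y=x\ \text{ if }\alpha>1,\qquad Y=Bx\ \text{ if }\alpha\le1,\tag{1}$$
where $B\sim\mathrm{Beta}(K\alpha,1)$ is independent of $x$.

**Proposition 3.** A positive multiple of the density of $Y$ is an $L^1$ limit of sharpening functions $h\in W^{1,1}(H)$ supported in the centered simplex. There is $\varepsilon>0$, common to all these $h$, such that $\nabla h(y)-\varepsilon\nabla G(y)$ sharpens $y$ for almost every $y\in\mathcal C$ with $\|y\|\le1/(2K)$.

### 3.2 Basins of tapered cones

**Theorem 1.** In the noiseless case, $T$ has Voronoi basins for every $K\ge3$, every $\alpha>0$ and every taper.

**Remark.** The fixed points are therefore exactly the $2^K-2$ directions $b_S$. Since $T$ is continuous and never decreases $J$, an isolated local maximum of $J$ on the sphere would trap nearby iterates. Hence $J$ has exactly $K$ local maxima, the topics. The proof also applies with $X/\|X\|$ in place of $X$. In particular, the von Mises–Fisher smoothing of the distribution of document directions has exactly $K$ modes at every bandwidth.

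## 4 Mean-shifting for noisy documents

We use Gaussian noise as a model for finite document length $N$, with $\sigma^2$ proportional to $1/N$.

**Theorem 2.** Let $D\ge K-1$, $\sigma>0$ and $\mathbb E\sigma<\infty$. Suppose that either

1. $\alpha\ge1$, or
2. $\alpha<1$ and $\sigma$ has a density $p$ such that $u^{K\alpha+2}p(u)$ is nondecreasing on $(0,\infty)$.

Then $T$ has Voronoi basins for every taper.

**Remark.** Neither condition limits the size of the noise, since both are invariant under rescaling of $\sigma$. The second holds when $N$ is gamma distributed with shape in $(\frac12,\frac{K\alpha+1}2]$. It therefore covers exponentially distributed lengths whenever $K\alpha\ge1$.

Given $M$ independent documents, the procedure is as follows.

> **Algorithm 1: Tapered conic mean-shifting**
> 1. Center the documents at their sample mean, obtaining $\tilde X_1,\dots,\tilde X_M$.
> 2. Let $\hat T(v)$ be the unit vector along $\sum_i\tilde X_i\,\psi(\cos(v,\tilde X_i))$.
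> 3. Apply $\hat T$ to the direction of each document $\lceil\log^2M\rceil$ times, and return the end points.

**Corollary 1.** In the setting of Theorem 1 or 2, suppose $\mathbb E\sigma^2<\infty$. For each $\gamma>0$ there is $C$ such that
$$\|\hat T^nv-b_k\|=O_{\mathbb P}(M^{-1/2}),$$
uniformly over $n\ge C\log M$, over $k$, and over unit $v$ with $S(v)=\{k\}$ and margin at least $\gamma$.

Ties have probability zero. Letting $\gamma\downarrow0$, we see that the empirical distribution of the end points converges weakly, in probability, to the uniform distribution on $b_1,\dots,b_K$. The algorithm is given none of $K$, $\alpha$ and $\sigma$.

## 5 Flat cones

**Theorem 3.** Let $\psi(t)=\mathbb 1\{t>c\}$, where $c=1-\omega\in(0,1)$.

(a) In the noiseless case, suppose that $2\le s\le K-1$ and $c^2<\frac{K-s}{s(K-1)}$. For every small $\delta>0$ there is $\alpha_0>0$ such that, for $\alpha<\alpha_0$ and $|S|=s$, the map $T$ sends the $\delta$-neighborhood of $b_S$ into itself.

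(b) In the noiseless case with $K=3$, the map $T$ has Voronoi basins for every $\alpha$ if and only if $\omega\le1/2$.

(c) Under the hypotheses of Theorem 2, suppose $\sigma\ge\sigma_*>0$ and put $\rho_*=\sqrt{1-1/K}/\sigma_*$. Then $T$ has Voronoi basins whenever
$$\rho_*\big(\rho_*+\sqrt{D+4}\big)<\frac{(D+3)\,c}{1-c^2}.$$

**Remark.** Take the value $\omega=0.6$ recommended for CoSAC, and let $\alpha$ be small. Part (a) gives a trap at every edge for every $K$, and at every face with two to six vertices once $K>126$. Starting from the farthest document, as CoSAC does, may avoid these traps. Part (c) shows that noise itself acts as a taper: for any $\sigma_*>0$, all sufficiently narrow flat cones are safe.

## 6 Discussion

We have shown that, with a tapered cone, the aperture affects neither the limits of mean-shifting nor their basins. It does affect the constants in our rates, which also depend on $K$, $\alpha$, $D$ and the noise. We have not tracked that dependence. The proofs use the symmetry of the Dirichlet distribution and the isotropy of the noise, and they do not cover multinomial sampling.

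Two questions remain open within this model. The first is whether Theorem 2 holds for $\alpha<1$ and constant $\sigma$. The second concerns noiseless flat cones. By Theorem 3(a), Voronoi basins for all $\alpha$ require $c^2\ge\frac{K-2}{2(K-1)}$, which says exactly that the cones around the $K$ topics are disjoint. We conjecture that this is also sufficient, but have proved it only for $K=3$.

## A Proofs of main results

Throughout, $\varepsilon$ denotes a positive constant that does not depend on $v$ and may change between occurrences.

### A.1 Averages over permutations

**Proof of Proposition 1.** By approximation we may take $f$ smooth with $f'''\ge0$ on $\mathbb R$. Write $\pi e_i=e_{\pi(i)}$, so that $\langle v,\pi y\rangle=\sum_iy_iv_{\pi(i)}$. Put $d_a=e_a-e_{a+1}$. Every $\xi\in H$ equals $\sum_aP_a(\xi)d_a$, and therefore
$$[\pi\xi,\pi y]_{st}=\sum_{a<a'}[\xi,y]_{aa'}\,[\pi d_a,\pi d_{a'}]_{st}.$$
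It suffices to prove, for $a<a'$, that
$$\sum_\pi f(\langle v,\pi y\rangle)\,[\pi d_a,\pi d_{a'}]_{st}\ge0.\tag{2}$$

Fix the values of $\pi$ outside $\{a,a+1,a',a'+1\}$. This only shifts the argument of $f$. Relabel the three or four remaining indices and values in increasing order, and replace $s$ and $t$ by the numbers of remaining values not exceeding them. The bracket vanishes unless the two new cuts are distinct and proper. Two cases remain, and neither uses that the coordinates sum to zero.

*Three indices.* Here $(s,t)=(1,2)$ and the bracket is $\operatorname{sgn}\pi$. For $j\le2$, the sum $\sum_\pi\operatorname{sgn}(\pi)\langle v,\pi y\rangle^j$ is an alternating polynomial in $y$ of degree less than three, so it vanishes.

Let $p_+$ and $p_-$ be the monic cubics whose roots are the values $\langle v,\pi y\rangle$ for even and odd $\pi$. They differ by a constant, say $p_+=p_--\lambda$. The largest of the six values belongs to the identity, so $\lambda\ge0$. For $0<\tau<\lambda$, the cubic $p_--\tau$ has distinct real roots $z_i(\tau)$, and
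$$\frac d{d\tau}\sum_if(z_i)=\sum_i\frac{f'(z_i)}{\prod_{j\ne i}(z_i-z_j)}\ge0,$$
because this is a second divided difference of the convex function $f'$. Integrating over $\tau$ gives (2).

*Four indices.* Here $a=1$ and $a'=3$. Consider the four permutations sending $\{1,2\}$ to $\{i<j\}$ and $\{3,4\}$ to $\{i'<j'\}$. Their contribution is a double difference, equal to
$$(y_1-y_2)(y_3-y_4)\,[e_i-e_j,\,e_{i'}-e_{j'}]_{st}\int_{v_j}^{v_i}\!\int_{v_{j'}}^{v_{i'}}f''(\Lambda_{ij}(p,q))\,dq\,dp,$$
where
$$\Lambda_{ij}(p,q)=(y_1-y_2)p-(y_3-y_4)q+(y_2-y_3)(v_i+v_j)+y_3\textstyle\sum_{k=1}^4v_k.$$

Let $I_k=[v_{k+1},v_k]$ and $W^{ij}_{kl}=\int_{I_k\times I_l}f''(\Lambda_{ij})$. The double integral is the sum of $W^{ij}_{kl}$ over the following cells.

| pair $ij$ | 12 | 13 | 14 | 23 | 24 | 34 |
|---|---|---|---|---|---|---|
| cells $kl$ | 13 | 12, 13, 22, 23 | 12, 22, 32 | 21, 22, 23 | 21, 22, 31, 32 | 31 |

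The bracket is $1$ if $st$ is a cell of the pair, $-1$ if $ts$ is a cell, and $0$ otherwise. Since $f''$ is nondecreasing, neither of these operations increases $W^{ij}_{kl}$:

- replacing $ij$ by a pair whose sum $v_i+v_j$ is no larger;
- replacing $kl$ by $lk$ when $k<l$, because $\Lambda_{ij}(p,q)\ge\Lambda_{ij}(q,p)$ for $p\ge q$.

Drop the common factor $(y_1-y_2)(y_3-y_4)\ge0$. For $(s,t)=(1,3)$, transposing cells shows that pair 12 dominates pair 34 and pair 13 dominates pair 24. For $(s,t)=(1,2)$ the sum is
$$\begin{aligned}&(W^{13}_{12}-W^{23}_{21})+(W^{13}_{22}-W^{23}_{22})+(W^{13}_{23}-W^{23}_{23})+(W^{13}_{13}-W^{24}_{31})\\&\quad+(W^{14}_{12}-W^{24}_{21})+(W^{14}_{22}-W^{24}_{22})+(W^{14}_{32}-W^{24}_{32}).\end{aligned}$$
For $(s,t)=(2,3)$ it is
$$\begin{aligned}&(W^{13}_{12}-W^{14}_{12})+(W^{13}_{22}-W^{14}_{22})+(W^{13}_{23}-W^{14}_{32})+(W^{13}_{13}-W^{24}_{31})\\&\quad+(W^{23}_{21}-W^{24}_{21})+(W^{23}_{22}-W^{24}_{22})+(W^{23}_{23}-W^{24}_{32}).\end{aligned}$$
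Every difference is nonnegative. ∎

**Proof of Proposition 2.** There is an antisymmetric operator $A$ on $H$ with $[\xi,y]_{st}=\langle\xi,Ay\rangle$. A change of variables gives
$$Q(e^{\tau A}v)=\int F(\|y\|,\langle v,\hat y\rangle)\,h(e^{\tau A}y)\,dy.$$
Differentiate at $\tau=0$, split $H$ into the chambers $\pi\mathcal C$, and use $\nabla h(\pi y)=\pi\nabla h(y)$:
$$[\nabla Q(v),v]_{st}=\int_{\mathcal C}\sum_\pi F(\|y\|,\langle v,\pi\hat y\rangle)\,[\pi\nabla h(y),\pi y]_{st}\,dy.\tag{3}$$
For $v\in\mathcal C$, the integrand is nonnegative by Proposition 1. ∎

### A.2 The Dirichlet distribution

**Proof of Proposition 3.** Let $y$ lie in the interiors of $\mathcal C$ and of the centered simplex. Each of the following conditions implies that $\xi\in H$ sharpens $y$.

(A) *The coordinate $\xi_i$ is a convex function of $y_i$.* For any $\lambda$, the negative coordinates of $\xi-\lambda y$ are then consecutive. Its partial sums start at zero, rise, fall, and rise back to zero, with some phases possibly empty. Thus $P_s(\xi)<\lambda P_s(y)$ implies $P_t(\xi)\le\lambda P_t(y)$ for $t>s$, as required.

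(B) *We have $0\ge\xi_1\ge\dots\ge\xi_{K-1}$.* Then $P_s(\xi)/s$ is nonpositive and nonincreasing, while $P_s(y)/s$ is positive and nonincreasing. Their ratio is nonincreasing.

For $\alpha>1$, take $h(y)=\prod_i(y_i+1/K)_+^{\alpha-1}$, which is in $W^{1,1}(H)$. Up to a term common to all $i$,
$$(\nabla h-\varepsilon\nabla G)_i=\frac{(\alpha-1)h(y)}{y_i+1/K}-\varepsilon y_i^2 .$$
Since $0<y_i+1/K\le1$, condition (A) holds whenever $0\le\varepsilon\le(\alpha-1)h(y)$. As $h$ is bounded away from zero on $\{\|y\|\le1/(2K)\}$, both claims follow.

For $\alpha\le1$, the vector $B\theta$ has density proportional to $\prod_iz_i^{\alpha-1}$ on $\{z\ge0,\ \sum_iz_i\le1\}$, and $Y$ is its projection onto $H$. For $0<\delta\le1/2$ define
$$h_\delta(y)=\int_0^{u_0}\Pi(u)\,du,\qquad \Pi(u)=\prod_j(y_j-\min y+u+\delta)^{\alpha-1},$$
where $u_0=\frac1K\big(1-\sum_j(y_j-\min y)\big)_+$. These functions are Lipschitz, and they increase to a multiple of the density of $Y$ as $\delta\downarrow0$.

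The formula is invariant under translation along $\mathbf 1$, so its gradient in $\mathbb R^K$ is its gradient in $H$. For $i<K$,
$$\partial_ih_\delta=-\frac{\Pi(u_0)}K-(1-\alpha)\int_0^{u_0}\frac{\Pi(u)}{y_i-y_K+u+\delta}\,du .$$
By the AM–GM inequality, $\Pi(u_0)=\prod_j(y_j+1/K+\delta)^{\alpha-1}\ge1$. These derivatives are therefore at most $-1/K$ and nonincreasing in $i$, so (B) applies to $\nabla h_\delta$. With $\varepsilon=1/(2K)$, it also applies to $\nabla h_\delta-\varepsilon\nabla G+2\varepsilon y$, whose $i$th coordinate is
$$\partial_ih_\delta-\varepsilon(1-y_i)^2+\varepsilon(1+\|y\|^2/K).\qquad∎$$

### A.3 Convergence of the iteration

Let $\psi$ be a taper or a flat cone with $0<c<1$. Since $\mathbb EX=0$ and the direction of $X$ has full support,
$$\langle m(v),v\rangle=\mathbb E\big[\langle v,X\rangle\,(\psi(\cos(v,X))-\psi(0))\big]>0.$$
Thus $T$ is well defined.

Exchanging coordinates $i$ and $j$ preserves the law of $X$ and lowers $\langle v,X\rangle$ by $(v_i-v_j)(X_i-X_j)$. Averaging over this exchange shows that $v_i\ge v_j$ implies $m_i\ge m_j$. In particular, ties are preserved. The symmetry $X_\perp\mapsto-X_\perp$ shows in the same way that $\langle m,v_\perp\rangle\ge0$, and that $m_\perp=0$ when $v_\perp=0$.

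**Lemma 1.** Suppose there is $\varepsilon>0$ such that, for every unit $v$ with $v_H\in\mathcal C\setminus\{0\}$, the vector $m=m(v)$ satisfies:

(i) $[m_H,v_H]_{st}\ge\varepsilon[\nabla G(v_H),v_H]_{st}$ for all $s<t$;

(ii) if $v_\perp\ne0$, then $m_\perp=\mu v_\perp$ and $m_1\ge(\mu+\varepsilon)v_1$ for some $0\le\mu\le\mathbb E\|X\|$.

Then $T$ has Voronoi basins.

**Proof.** By symmetry assume $v_H\in\mathcal C\setminus\{0\}$. Then $m_H\in\mathcal C$. Also $m_1>0$, by (ii) if $v_\perp\ne0$ and because $m\ne0$ otherwise. Let $s=|S(v)|$ and put
$$\beta=\frac s{K-s},\qquad\zeta=\frac{v_{s+1}}{v_1}\in[-\beta,1),\qquad L_1=\frac{\zeta+\beta}{1-\zeta},\qquad L_2=\frac{\|v_\perp\|}{v_1}.$$
Primes will denote the same quantities for $Tv$, with the same $s$. Write $\varepsilon_0=\varepsilon/\mathbb E\|X\|$. By (ii),
$$L_2'\le L_2/(1+\varepsilon_0).\tag{4}$$

If $s=K-1$, then $\zeta=\zeta'=-\beta$. Otherwise (i) with $t=s+1$ reads
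$$m_1v_{s+1}-m_{s+1}v_1\ge\varepsilon\,(v_1-v_{s+1})\big(v_1v_{s+1}+\|v_H\|^2/K\big).$$
Cauchy–Schwarz on the last $K-s$ coordinates gives $\|v_H\|^2/K\ge\beta v_1^2$. Dividing by $m_1v_1$, we obtain the logistic inequality
$$\zeta-\zeta'\ge\eta\,(1-\zeta)(\zeta+\beta),\qquad\eta=\varepsilon_0v_1^2 .$$
In both cases $\zeta'<1$, so $S(Tv)=S(v)$, and
$$L_1'\le L_1\,\frac{1-\eta(1-\zeta)}{1+\eta(\zeta+\beta)}\le\frac{L_1}{1+\varepsilon_0v_1^2}.\tag{5}$$

A zero-sum vector with at most $K$ coordinates has norm at most $K$ times its largest coordinate. Applying this to $v_H$ and to $(v_i/v_1+\beta)_{i>s}$ gives
$$v_1\ge\frac1{K+L_2},\qquad\|v-b_{S(v)}\|\le2K^2(L_1+L_2).\tag{6}$$
If the margin $v_1(1-\zeta)$ is at least $\gamma$, then $L_1,L_2\le K/\gamma$. By (4), after $O(\log(1/\gamma))$ steps we have $L_2\le1$, and hence $v_1\ge1/(K+1)$. Meanwhile $L_1$ has not increased. From then on, (4) and (5) contract both quantities by a fixed factor, and (6) finishes the proof. ∎

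**Proof of Theorem 1.** Condition (ii) is vacuous. Up to a positive factor, $J(v)=\mathbb E\|Y\|f(\langle v,\hat Y\rangle)$, with $Y$ as in (1). Take $h$ from Proposition 3, and define $Q$ using $F(\rho,t)=\rho f(t)$. Let
$$Q_0(v)=\int_{\|y\|\le1/(2K)}\|y\|f(\langle v,\hat y\rangle)\,G(y)\,dy .$$
The ball is rotation invariant, so (3) holds for $Q_0$ with $\nabla h$ replaced by $\mathbb 1\{\|y\|\le1/(2K)\}\nabla G$. Subtracting and applying Propositions 1 and 3 gives
$$[\nabla Q(v),v]_{st}\ge\varepsilon[\nabla Q_0(v),v]_{st}.$$

The cubic $G$ is harmonic on $H$. By the Funk–Hecke formula, $Q_0=\lambda G$ on the unit sphere. By Rodrigues' formula, $\lambda$ is a positive multiple of
$$\int_{-1}^1(1-t^2)^{(K+2)/2}\,d\psi'(t),$$
which is positive because $\psi$ is convex and not affine. Brackets involve only tangential derivatives, so $[\nabla Q(v),v]_{st}\ge\varepsilon\lambda[\nabla G(v),v]_{st}$.

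Since $\psi$ is bounded, $\nabla Q$ depends continuously on $h\in L^1$. Passing to the limit gives (i). ∎

### A.4 Gaussian noise and finite samples

For unit $v$, $\rho=\|y\|$ and $t=\langle v,\hat y\rangle$, polar coordinates give
$$F(\rho,t):=\mathbb E\,\|y+Z\|f(\cos(v,y+Z))=\int_{\|u\|=1}f(\langle v,u\rangle)\,g(\langle\hat y,u\rangle)\,du,$$
where
$$g(z)=(2\pi)^{-D/2}e^{-\rho^2/2}\int_0^\infty r^De^{-r^2/2+r\rho z}\,dr .$$
The next identity is a form of the dimension walk for zonal convolutions (Beatson & zu Castell, 2017).

**Lemma 2.** For $j=1,2,3$ and $|t|<1$, we have $\partial_t^jF=\int_{-1}^1f^{(j)}(\tau)\Phi_j(\tau)\,d\tau$. Here $f^{(j)}$ is a distributional derivative, and
$$\Phi_j(\tau)=C_j(1-\tau^2)^{(D+2j-3)/2}\;\mathbb E\,g^{(j)}\big(t\tau+\sqrt{1-t^2}\sqrt{1-\tau^2}\,U_j\big).$$
The constant $C_j>0$ and the symmetric random variable $U_j\in[-1,1]$ depend only on $D$ and $j$.

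**Proof.** Let $w_j(u)=(1-\|u\|^2)^j/(2^jj!)$. For smooth $f$ we claim that
$$\partial_t^jF=\int_{\|u\|\le1}f^{(j)}(\langle v,u\rangle)\,g^{(j)}(\langle\hat y,u\rangle)\,w_{j-1}(u)\,du .$$
Move $\hat y$ with velocity $e\perp\hat y$, so that $t$ has velocity $\langle v,e\rangle$. Differentiating $g$ produces a factor $\langle e,u\rangle$. For $j=1$, the claim follows from the divergence theorem. For the later steps, use $\langle e,u\rangle w_{j-1}=-\partial_ew_j$ and integrate by parts. In each case $\partial_e$ acts only on the factor containing $f$, because $e\perp\hat y$.

Integrating over the slices $\langle v,u\rangle=\tau$ gives the stated formula. The function $\Phi_j$ and its first $j-1$ derivatives vanish at $\pm1$, so the right side equals $(-1)^{j-1}\int\psi\,\Phi_j^{(j-1)}$. This form extends to bounded $\psi$ by approximation. ∎

**Proof of Theorem 2.** For a taper, $f''$ and $f'''$ are nonzero nonnegative measures on $(-1,1)$. For any fixed $\rho_0$, we have $g^{(j)}\ge\varepsilon\rho^j$ on $[-1,1]$ when $\rho\le\rho_0$. Lemma 2 therefore gives
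$$\partial_t^2F\ge\varepsilon\rho^2,\qquad\partial_t^3F\ge\varepsilon\rho^3\qquad(\rho\le\rho_0).\tag{7}$$

We first treat two basic noise laws.

- If $\alpha\ge1$, let $\sigma=\sigma_0$ be constant and use $Y=x$.
- If $\alpha<1$, let $\sigma=\sigma_0/B'$ with $B'\sim\mathrm{Beta}(K\alpha+1,1)$, and use $Y=Bx$.

In general, $J(v)=\mathbb E\,\sigma F(\|x\|/\sigma,\langle v_H,\hat x\rangle)$ for unit $v$. In the second case, the factor $1/B'$ turns the law of $B'$ into a multiple of the law of $B$. In both cases, therefore, $J(v)=Q(v_H)$ on the unit sphere, where
$$Q(w)=C\,\mathbb E\,F(\|Y\|/\sigma_0,\langle w,\hat Y\rangle),\qquad C>0 .$$

For $w\in H$, the moments $\mathbb E\langle w,Y\rangle^2$ and $\mathbb E\langle w,Y\rangle^3$ are positive multiples of $\|w\|^2$ and $G(w)$. The first statement follows from symmetry, and the second from
$$\mathbb E\langle w,x\rangle^3=\frac{2\sum_iw_i^3}{K(K\alpha+1)(K\alpha+2)}.$$
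By (7), we may subtract a small multiple of $\rho^3t^3$ from $F$ and still apply Propositions 2 and 3. For $\alpha=1$, we use that the density of $x$ is the $L^1$ limit of the densities with $\alpha\downarrow1$. Hence $Q-\varepsilon G$ is sharpening. Likewise, (7) shows that $Q-\varepsilon\|\cdot\|^2$ is convex.

The functions $J(v)$ and $Q(v_H)$ agree on the sphere, so
$$m(v)=\nabla Q(v_H)+\mu v$$
for some scalar $\mu$. This proves (i).

A symmetric convex function has its gradient in $\mathcal C$ at points of $\mathcal C$, so $\nabla Q(v_H)-2\varepsilon v_H\in\mathcal C$. Vectors in $\mathcal C$ have nonnegative first coordinates and nonnegative inner products. Thus $m_1\ge(\mu+2\varepsilon)v_1$ and $\mu\le\langle m,v\rangle\le\mathbb E\|X\|$. If $v_\perp\ne0$, then $\langle m,v_\perp\rangle\ge0$ gives $\mu\ge0$. This proves (ii).

Every law allowed in the theorem is a mixture of the basic laws over $\sigma_0$. Indeed, the second basic law has density proportional to $u^{-K\alpha-2}\mathbb 1\{u>\sigma_0\}$. The nondecreasing function $u^{K\alpha+2}p(u)$ vanishes at $0+$ by integrability, so it is a positive mixture of such indicators.

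Conditions (i) and (ii) pass to the mixture by averaging. The averaged constant is positive because $\varepsilon$ can be chosen uniformly for $\sigma_0$ in compact subsets of $(0,\infty)$. Lemma 1 completes the proof. ∎

**Proof of Corollary 1.** The map $z\mapsto z\psi(\cos(v,z))$ is Lipschitz uniformly in $v$. Estimating the center therefore changes the empirical version of $m$ by $O_{\mathbb P}(M^{-1/2})$, uniformly in $v$.

The same expression is Lipschitz in $v$ with constant $O(\|z\|)$, so its coordinates form Donsker classes (van der Vaart, 1998, Example 19.7). Since $\|m\|$ is bounded away from zero,
$$\Delta_M:=\sup_v\|\hat Tv-Tv\|=O_{\mathbb P}(M^{-1/2}).$$

On the open cell $\{S(v)=\{k\}\}$, define $L=L_1+L_2$ after sorting coordinates. This function is locally Lipschitz. The set $\{L\le2K/\gamma\}$ is compact and contains all the starting points. By (4)–(6), there are constants $q<1$ and $C'$ such that
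$$L(\hat Tv)\le qL(v)+C'\Delta_M$$
on this set, once $\Delta_M$ is small. The set is then invariant under $\hat T$. Iterating and using (6) gives the claim. ∎

### A.5 Flat cones

**Proof of Theorem 3.** Here $f(t)=(t-c)_+$. Since $X$ has a density, $J$ is still $C^1$ with gradient $m$.

(a) We have $\langle b_k,b_S\rangle=\sqrt{(K-s)/(s(K-1))}>c$ for $k\in S$, and $\langle b_k,b_S\rangle<0$ otherwise. For small $\delta$, all cones with axis within $\delta$ of $b_S$ contain fixed neighborhoods of the vertices in $S$ and miss fixed neighborhoods of the others. As $\alpha\to0$, the law of $x$ converges to the uniform law on the vertices. Hence $Tv\to b_S$ uniformly over these axes.

(b) Necessity follows from (a) with $s=2$. For sufficiency, let $c\ge1/2$. For unit $v,y\in\mathcal C$, the three even values of $\langle v,\pi y\rangle$ have the form $\cos(\phi+2\pi j/3)$, so at most one exceeds $c$. The same holds for the odd values. The largest of all six is even, so $\sum_\pi\operatorname{sgn}(\pi)f(\langle v,\pi y\rangle)\ge0$.

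This inequality replaces Proposition 1 in the proof of Theorem 1. The coefficient $\lambda$ there is now a positive multiple of
$$\int_{-\pi}^{\pi}(\cos\phi-c)_+\cos3\phi\,d\phi=\tfrac23\,c\,(1-c^2)^{3/2}>0.$$
The rest of that proof is unchanged.

(c) The proof of Theorem 2 uses convexity of $\psi$ only through (7). It suffices to verify (7) for $0<\rho\le\rho_*$. Lemma 2 gives $\partial_t^2F=\Phi_2(c)\ge\varepsilon\rho^2$ and $\partial_t^3F=-\Phi_3'(c)$.

For $|z|\le1$, we have $g^{(4)}(z)/g^{(3)}(z)=\rho\,\mathbb Er$, where $r>0$ has density proportional to $r^{D+3}e^{-r^2/2+r\rho z}$. Integration by parts gives $\mathbb Er^2=D+4+\rho z\,\mathbb Er$. Hence $\mathbb Er\le\rho+\sqrt{D+4}$.

The derivative at $\tau=c$ of the expectation in $\Phi_3$ is
$$t\,\mathbb Eg^{(4)}-\frac{c\sqrt{1-t^2}}{\sqrt{1-c^2}}\,\mathbb E\big[U_3\,g^{(4)}\big]\le\mathbb Eg^{(4)},$$
because $U_3$ is symmetric and $g^{(4)}$ is positive and increasing. Therefore
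$$-\Phi_3'(c)\ge\Phi_3(c)\left[\frac{(D+3)c}{1-c^2}-\rho\big(\rho+\sqrt{D+4}\big)\right]\ge\varepsilon\rho^3.\qquad∎$$
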